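# Delay Bounds for Deficit Round-Robin Networks from One Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** PLP-DRR, due to Tabatabaee, Bouillard and Le Boudec, bounds worst-case delays in networks that use Deficit Round-Robin (DRR) between classes and FIFO within a class, with token-bucket flows and rate-latency ports. It refines valid bounds repeatedly, and its limit is known to be independent of the order of refinements for given initial values. We replace this iteration by LP-DRR, one linear program over all classes, of size polynomial in the numbers of nodes, flows and classes. Its solution is valid, is the least fixed point of the joint refinement map, and is never worse than PLP-DRR with the same cuts. The stability region can be much larger. For any flow paths that form a cycle, with one class per flow, there are node-dependent quanta for which PLP-DRR returns infinite delay bounds above an arbitrarily small utilization, whereas LP-DRR is finite at every utilization below 100%. When the limit of PLP-DRR is finite, we show that it solves a restricted version of the program and is approached geometrically fast. Even then, with $n$ classes, the full program can improve a delay bound by a factor close to $2^{n-2}$.

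## I. Introduction

Deficit Round-Robin (DRR) [2] divides a link among queues according to their quanta and passes unused capacity to the queues that need it. In a time-sensitive network, each traffic class has a FIFO queue at every port, and each flow needs a guaranteed delay bound. The service that a class can count on depends on the burstiness of the other classes. That burstiness depends in turn on the service they received upstream. When routes form cycles, this dependency is circular.

For one node, Tabatabaee and Le Boudec [3] obtained strict service curves that account for competing traffic. For one FIFO class, Total Flow Analysis (TFA) [5] and polynomial-size linear programming (PLP) [4] handle general topologies. Tabatabaee, Bouillard and Le Boudec [1] joined these tools in PLP-DRR, which to our knowledge remains the state of the art for DRR networks with cycles. Their main result [1, Theorem 4] states that the refinement phase keeps its bounds valid and converges. Given the initial values, the limit is the same for every fair order of refinements.

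This result has three limitations. It gives no convergence rate. Each service-curve update enumerates $2^{n-1}$ sets of classes. Most importantly, each refinement uses only bounds that are already proven. If class 1 needs a finite bound on class 2 at one node, and class 2 needs a finite bound on class 1 at another, neither bound is ever found.

We remove these limitations by imposing all refinement inequalities at once, on the unknown true parameters of the network. Several ingredients come from earlier work. Finite-horizon arguments go back to Cruz [6]. Bouillard [4] used a linear program and concavity to treat the cuts of one FIFO class with fixed service curves; we extend that approach to coupled classes whose curves are unknown. The comparison argument for monotone concave maps is classical [12]. For fluid Generalized Processor Sharing (GPS) with one queue per flow, Parekh and Gallager [7] require consistent weights across nodes, and Németh et al. [11] treat other weights through a fixed point. We also use a DRR counterpart of the GPS service curve of [7], [8]. Curves of this kind were obtained for DRR in [9] and for weighted round-robin in [10].

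Our contributions, for the model of Section II, are the following.

- We compute valid service curves, per-node delay bounds and burstiness bounds for all classes in polynomial time. They dominate every execution of PLP-DRR with the same cuts (Theorem 2).
- We identify the limit of PLP-DRR when it is finite and prove geometric convergence to it (Theorem 3).
- We give networks on which PLP-DRR fails at arbitrarily low utilization, while LP-DRR succeeds at every utilization below 100% (Theorem 4).
- We show that finite bounds can improve by a factor exponential in the number of classes (Theorem 5).

Sections II and III give the model and the background. Section IV outlines the method, and Sections V and VI state the results. The proofs are in Section VII. Section VIII gives a numerical illustration, and Section IX concludes.

## II. System Model

### A. Deficit Round-Robin Scheduling

A node $v\in\mathcal V$ is an output port with one FIFO queue for each class that uses it. The scheduler visits the queues in a fixed cyclic order. A visit to a non-empty queue $c$ adds the quantum $Q_c^v$ to its deficit, then sends packets as long as the deficit covers them. The deficit is reset when the queue empties. A visit to an empty queue takes no time. The maximum packet size is $l_c^v\le Q_c^v$, and the maximum residual deficit is $\delta_c^v<l_c^v$.

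A backlogged period of a queue, or of a node, starts with an arrival that finds it empty and lasts until it is empty again. A function $\beta$ is a *strict service curve* if at least $\beta(\tau)$ bits leave in every open interval of length $\tau$ within a backlogged period. Node $v$ offers the strict service curve $R^v[\tau-T^v]^+$ to the aggregate of its classes. At most $l_c^v+R^v\tau$ bits of class $c$ leave $v$ in any closed interval of length $\tau$ (line shaping).

As in the linear programs of [1], a departure from a node is an arrival at the next node, and links preserve order. A packet is counted when its last bit is sent. The latency $T^v$ therefore covers a packet transmission, and $T^v>0$.

### B. Network Model and Resulting Graphs

There are $n$ classes and a set $\mathcal F$ of flows. Flow $f$ has a class, a path without repeated nodes, a rate $r_f>0$ and a source burst $\sigma_f>0$. A set of flows with total rate $r$ has *burstiness bound* $b$ at some point if at most $b+r\tau$ of its bits pass that point in any closed interval of length $\tau$.

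We write $r_c^v$ and $r_c^e$ for the total rates of class $c$ at node $v$ and on edge $e$. The *utilization* is $U=\max_v\sum_c r_c^v/R^v$, and we assume $U<1$. The network is empty at time 0, and finitely many packets enter it in finite time.

The paths of class $c$ induce a directed graph. We fix a set of cut edges whose removal leaves trees directed towards their roots. The cuts split each flow into *segments*. Segment $g$ starts at node $v_g$ and has the rate $r_g$ of its flow.

A *state* is a vector $x=(d,z,b)$ with the following components in $[0,\infty]$:

- $d_c^v$, a delay bound for class $c$ at node $v$;
- $z_g$, a burstiness bound at the start of each segment $g$ that follows a cut;
- $b_c^v$ and $b_c^e$, burstiness bounds for class $c$ at the output of node $v$ and on edge $e$.

For the first segment of flow $f$, the symbol $z_g$ denotes the constant $\sigma_f$. We write $d(x),z(x),b(x)$ for the three parts of $x$.

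On a given trajectory, $x$ *holds up to time* $\theta$ if its burstiness bounds hold on intervals within $[0,\theta]$ and, by time $\theta$, no packet has spent more than $d_c^v$ in queue $(v,c)$. A state is *valid* if it holds up to every time on every trajectory.

## III. Network Calculus Background

We omit the superscript $v$ when the node is clear.

### A. Strict Service Curves of DRR

Fix a node and a class $c$. Split the other classes at the node into sets $J$ and $\bar J$. Put $Q_J=\sum_{j\in J}Q_j$ and

$$X_J=R(\tau-T)-\sum_{j\in J}(Q_j+\delta_j)-\sum_{j\in\bar J}(b_j^v+r_j^v\tau).$$

The curve used in [1], taken from [3], is

$$\bar\beta_c^v[x](\tau)=\max_J\max\left\{\frac{Q_c}{Q_c+Q_J}\Big[X_J-\frac{Q_J\delta_c}{Q_c}\Big]^+,\ \frac{Q_c-\delta_c}{Q_c+Q_J-\delta_c}[X_J]^+\right\}.\tag{1}$$

Setting all $b_j^v=\infty$ gives the *degraded-mode* curve.

### B. Per-node Delays and TFA

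The arrival curve of class $c$ at $v$ is

$$\alpha_c^v[x](s)=\sum_{f\text{ starts at }v}(\sigma_f+r_fs)+\sum_{e=(w,v)}\min\{l_c^w+R^ws,\ b_c^e+\kappa_c^e+r_c^es\}.\tag{2}$$

The sums are restricted to class $c$, and the constants $\kappa_c^e\ge0$ allow for the packetizer correction of [1]. Given a convex curve $\beta_c^v$, the per-node delay is the horizontal deviation

$$\sup\{\tau-s:\ s,\tau\ge0,\ \beta_c^v(\tau)\le\alpha_c^v[x](s)\}.\tag{3}$$

From delays $d$, TFA bounds the burstiness of flow $f$ at a point of its path by

$$\sigma_f+r_f\sum_{w\text{ crossed before that point}}d_c^w.\tag{4}$$

Let $\hat z(d)$ denote these values at the cuts. Let $\hat b(d)$ denote their sums at node outputs and on edges, and $\hat a_c^v(d)$ their sum at the input of $v$. Let $\Theta(d)$ be the vector of delays (3) computed with $b=\hat b(d)$. TFA returns a vector $d$, possibly with infinite entries, such that $\Theta(d)\le d$.

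TFA-DRR [1] starts from the degraded-mode curves and alternates TFA with updates of the curves by (1). An update uses the output burstiness

$$\sup_{\tau\ge0}\{\hat a_c^v(d)+r_c^v\tau-\beta_c^v(\tau)\},\tag{5}$$

where $\beta_c^v$ is a previously obtained curve. The result is the final curves together with $(d,\hat z(d),\hat b(d))$. This is the token-bucket form of [1, Algorithm 1]. Other initializations are discussed after Theorem 2.

### C. Polynomial-size Linear Programming

Fix a class and a root node. Consider the root and all nodes upstream of it in the cut graph. Let $v^+$ be the successor of $v$, and give the root an artificial successor $v_0$. Define depths by $h(v_0)=0$ and $h(v)=h(v^+)+1$.

After eliminating its FIFO equalities, the program of [1], [4] has times $\mathbf t_{v,k}$ for $0\le k\le h(v)$ and cumulative amounts $\mathbf F_{g,k}$ for $0\le k\le h(v_g)$. Its constraints are:

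- **(P1)** $\mathbf t_{v,k+1}\le\mathbf t_{v,k}$ and $0\le\mathbf t_{v^+,k}-\mathbf t_{v,k}\le d_c^v$, for $k<h(v)$.
- **(P2)** $0\le\mathbf F_{g,k}-\mathbf F_{g,k'}\le z_g+r_g(\mathbf t_{v_g,k}-\mathbf t_{v_g,k'})$, for $k<k'$.
- **(P3)** $\sum_{g\text{ on }(v,v^+)}(\mathbf F_{g,k}-\mathbf F_{g,k'})\le l_c^v+R^v(\mathbf t_{v^+,k}-\mathbf t_{v^+,k'})$, for $k<k'\le h(v^+)$.
- **(P4)** $\sum_{g\text{ at }v}(\mathbf F_{g,k}-\mathbf F_{g,k+1})\ge\beta_c^v(\mathbf t_{v^+,k}-\mathbf t_{v,k+1})$, for $k=h(v^+)$.

The *delay program* of a segment $g$ that ends at the root maximizes $\mathbf t_{v_0,0}-\mathbf t_{v_g,0}$.

The *backlog program* of a set $S$ of segments that cross the root maximizes $\sum_{g\in S}(\mathbf G_g-\mathbf F_{g,0})$, with the additional constraints

- **(P5)** $\mathbf G_g-\mathbf F_{g,k}\le z_g+r_g(\mathbf t_{v_0,0}-\mathbf t_{v_g,k})$, for $g\in S$ and $k\le h(v_g)$.

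The backlog program omits the segments of $S$ from (P3). None of our arguments depends on this omission.

Each component of $b$ or $z$ has its own backlog program. For $b_c^v$, the set $S$ consists of the segments at $v$. For $b_c^e$, it consists of the segments that leave the tail of $e$ through $e$. For $z_g$, it consists of the segment that precedes $g$.

### D. PLP-DRR

PLP-DRR stores $(\beta^t,x^t)$ in a shared memory, initialized by TFA-DRR. Workers read the memory and perform one of four refinements:

1. Recompute the curves of a node by (1).
2. Recompute a per-node delay by (3).
3. Recompute a component of $b$ by its backlog program.
4. Run FP-PLP for one class. This maximizes $\sum_g z_g$ over the finite vectors $z$ in which each $z_g$ is at most the value of its backlog program evaluated at $z$. It returns $\infty$ if the problem is unbounded.

A write keeps the better of the old and new values. Every refinement is performed infinitely often.

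A final *post-process* adds up the values of the delay programs over the segments of each flow. It may strengthen (P4), using binary variables, with a non-convex curve that vanishes at 0 and is at most $Q_c$. Given valid curves and a valid state, the post-process returns valid end-to-end bounds [1, Theorem 2], [4].

## IV. Overview of the Proposed Method: LP-DRR

On any trajectory, the smallest state that holds up to a finite time is finite, even if the network is unstable. We show that it satisfies $x\le\Phi(x)$, where $\Phi$ collects the refinements of all classes. The supremum of the finite solutions of this inequality is therefore valid. No finite bound has to be known in advance.

The service curves can be written as a few linear inequalities in which $x$ occurs only on the right-hand side. The finite solutions of $x\le\Phi(x)$ then form the projection of a polyhedron of polynomial size. LP-DRR optimizes over this polyhedron and passes the result to the post-process.

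## V. A Linear Description of DRR Service

Fix a node $v$ and a class $c$. Put $H=\sum_j(Q_j+\delta_j)$. Let $a_j$ be the sum of $\sigma_f$ over the flows of class $j$ that start at $v$, plus the sum of $b_j^e$ over the edges into $v$. Define

$$\nu(y)=1+\min\Big\{\frac{y+\delta_c}{Q_c},\ \frac{y}{Q_c-\delta_c}\Big\},$$

and consider the inequalities

$$R(\tau-T)\le y+\sum_{j\ne c}\min\{Q_j\nu(y)+\delta_j,\ b_j^v+r_j^v\tau\},\tag{6}$$

$$R(\tau-T)\le H+Q_c\nu(y)+\sum_{j\ne c}\min\{Q_j\nu(y),\ a_j+r_j^v\tau\}.\tag{7}$$

**Theorem 1 (Linear Description of DRR Service).**

1. *For $y,\tau\ge0$, inequality (6) holds if and only if $y\ge\bar\beta_c^v[x](\tau)$.*
2. *Suppose that $x$ holds up to time $\theta$. If class $c$ is backlogged throughout an open interval of length $\tau$ in $[0,\theta]$ and sends $y$ bits in it, then (6) and (7) hold.*

The proof is in Section VII-A. Inequality (6) rewrites (1) in the manner of a max-min fair share [8]. Inequality (7) is the counterpart of the input-based curves of [7]–[9]. We prove the form that we need and claim no novelty for this type of curve.

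Let $\tilde\beta_c^v[x](\tau)$ be the least $y\ge0$ that satisfies both (6) and (7). Then $\tilde\beta[x]\ge\bar\beta[x]$. Both curves are convex in $\tau$, non-increasing in $x$, and zero on $[0,T]$.

Introduce one variable for $\nu(y)$ and one for each minimum, each bounded above by its two arguments. The condition $y\ge\tilde\beta_c^v[x](\tau)$ then becomes $O(n)$ linear inequalities, and so does $y\ge\bar\beta_c^v[x](\tau)$.

## VI. The Proposed Method: LP-DRR

### A. The Linear Program

Let $\beta[x]$ be either $\tilde\beta[x]$ or $\bar\beta[x]$. Define $\Phi(x)$ componentwise, using the state $x$ and the curves $\beta[x]$: a component of $d$ is given by (3), and a component of $z$ or $b$ by its backlog program. By Section V, each component has the form

$$\Phi_i(x)=\sup\{\mathbf c_i\cdot\xi:\ \mathbf M_i\xi\le\mathbf m_i+\mathbf W_ix\},\qquad \mathbf m_i\ge0,\quad\mathbf W_i\ge0.\tag{8}$$

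Rows with an infinite right-hand side are dropped, and $0\cdot\infty=0$. Hence $\Phi$ is isotone, and it is concave on finite states. Consider the linear program

$$\text{maximize }\sum_ix_i\quad\text{subject to}\quad x\ge0,\quad x_i\le\mathbf c_i\cdot\xi_i,\quad\mathbf M_i\xi_i\le\mathbf m_i+\mathbf W_ix\quad\text{for all }i.\tag{9}$$

Its feasible states form the set $\mathcal P=\{x\text{ finite}:x\le\Phi(x)\}$. Let $x^\circ=\sup\mathcal P$, taken componentwise.

With the curves $\tilde\beta$, the method is *LP-DRR*, and we write $\tilde\Phi,\tilde{\mathcal P},\tilde x$. With the curves $\bar\beta$, it is *restricted LP-DRR*, and we write $\bar\Phi,\bar{\mathcal P},\bar x$. The restricted version uses exactly the refinements of [1].

**Theorem 2 (Correctness, Complexity and Dominance of LP-DRR).** *Consider any network as in Section II, with any cuts. Items 1–3 hold for both versions.*

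1. *The state $x^\circ$ is valid, and the curves $\beta[x^\circ]$ are strict service curves.*
2. *We have $\Phi(x^\circ)=x^\circ$, and $x^\circ\le q$ for every state $q$ with $\Phi(q)\le q$. There is no other finite fixed point.*
3. *Program (9) has $O(|\mathcal F|^2|\mathcal V|^4)$ variables and constraints. If it is bounded, its unique optimal state is $x^\circ$. In all cases, $x^\circ_i$ is the supremum of $x_i$ under its constraints. For rational data, $x^\circ$ is thus computable exactly in polynomial time.*
4. *For every execution of PLP-DRR with the same cuts, at every time $t$ and in the limit,*
$$\tilde x\le\bar x\le x^t\qquad\text{and}\qquad\tilde\beta[\tilde x]\ge\bar\beta[\bar x]\ge\beta^t.$$
*With the same post-process, no end-to-end bound of either version exceeds that of PLP-DRR.*

The proof is in Section VII-B. The post-process also takes polynomial time if its optional binary variables are not used.

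PLP-DRR could be started from any other valid memory $(\beta^0,x^0)$ with convex piecewise-linear curves, for instance one obtained with a variant of TFA. In that case, add $x\le x^0$ to (9) and replace $\beta[x]$ by $\max(\beta^0,\beta[x])$. The proofs of validity and of dominance over the refinement phase apply unchanged.

### B. The Limit of PLP-DRR

A *sweep* is a time interval in which every refinement is started and completed at least once.

**Theorem 3 (Limit and Convergence Rate of PLP-DRR).** *Start the refinement phase from the output of TFA-DRR, or from any memory with $x^0\ge\bar x$ and $\beta^0\le\bar\beta[\bar x]$. Suppose that $x^{t_0}$ is finite for some $t_0$, which is the case whenever the limit is finite. Then the limit is $(\bar\beta[\bar x],\bar x)$, whatever the initial memory. After $2k$ consecutive sweeps following $t_0$,*

$$\bar x\le x^t\le(1+C\rho^k)\,\bar x,$$

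*where $\rho<1$ depends only on the network and its cuts, and $C$ depends also on $x^{t_0}$.*

The proof is in Section VII-C.

### C. Size of the Improvement

In the next two theorems, the graph of each class is a line and no cuts are made. Latencies and packet sizes are arbitrary.

**Theorem 4 (Gap Between the Stability Regions).** *In both families below, restricted LP-DRR, and hence LP-DRR, gives finite bounds to all flows for every $U<1$.*

1. *Take any nodes and paths such that the graph induced by all flows has a cycle. Take any bursts, and any nominal rates $\hat r_f$ normalized to utilization 1. Give each flow its own class and the rate $r_f=U\hat r_f$. For every $\varepsilon\in(0,1)$, there are node-dependent quanta, independent of $U$, for which PLP-DRR gives infinite end-to-end bounds to at least two flows whenever $U>\varepsilon$.*
2. *Take $n\ge2$ nodes $v_1,\dots,v_n$ of rate $R$, equal quanta everywhere, and $0<\eta\le1/(2n)$. Class $c$ has a local flow of rate $U(1-n\eta)R$ that crosses only $v_c$. It also has a transit flow of rate $U\eta R$ along $v_c,\dots,v_{c+n-1}$, with indices modulo $n$. PLP-DRR gives infinite end-to-end bounds to all flows whenever $U>\frac1{n(1-(n-1)\eta)}$.*

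Rings are known to be stable under any work-conserving policy [13], so item 2 is a statement about the two methods. Item 1 applies to arbitrary topologies, where $U<1$ does not imply stability in general [14], [15].

**Theorem 5 (Gap Between Finite Bounds).** *For every $n\ge3$ and $\varepsilon>0$, there is a one-node network with $n$ classes on which the limit of PLP-DRR is finite, and its delay bound for one flow is at least $2^{n-2}-\varepsilon$ times that of LP-DRR.*

This gain comes from (7), which LP-DRR makes available in every topology. Both theorems are proved in Section VII-D.

## VII. Proofs

### A. Proof of Theorem 1

*Item 1.* The sum in (6) is the minimum, over $J$, of the sum that takes the first argument for $j\in J$ and the second for $j\in\bar J$. Thus (6) holds if and only if $y+Q_J(\nu(y)-1)\ge X_J$ for all $J$. The two arguments of the minimum in $\nu$ give the two terms of (1).

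*Item 2.* Let the interval be $(s,t)$, and let $D_j(\cdot,\cdot)$ count the bits of class $j$ that leave in an open interval. We work within the backlogged period of the node that contains $(s,t)$.

Call an instant *regular* if no packet arrives or leaves and no visit starts or ends at it. Every full round sends a packet, so only finitely many instants before $\theta$ are irregular. By shrinking the interval and passing to the limit, we may take $s$ and $t$ regular.

In $k$ consecutive visits, queue $j$ sends at most $kQ_j+\delta_j$ bits. It sends at least $kQ_j-\delta_j$ bits if it stays backlogged.

Let $(s,t)$ contain $k$ complete visits to $c$. Then $y\ge kQ_c-\delta_c$ and $y\ge k(Q_c-\delta_c)$, so $k+1\le\nu(y)$. The interval meets at most $k+1$ visits to any other queue $j$. Hence $D_j(s,t)\le Q_j\nu(y)+\delta_j$. We also have $D_j(s,t)\le b_j^v+r_j^v\tau$ and $\sum_jD_j(s,t)\ge R(\tau-T)$. This proves (6).

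For (7), let $N(u)$ count the visits to $c$, including empty ones, that start before $u$ in the backlogged period of the node. A regular interval $(u,u')$ meets at most $N(u')-N(u)+1$ visits to any queue. It contains at least $N(u')-N(u)-1$ complete visits to each queue. Put

$$\Delta=N(t)-N(s)\le k+1\le\nu(y),\qquad L=\{j\ne c:\ a_j+r_j^v\tau<Q_j\Delta\}.$$

Let $a_L$ and $r_L$ be the sums of $a_j$ and $r_j^v$ over $L$. Put $Q'=\sum_{j\notin L}Q_j$ and $\lambda=(R-r_L)/Q'>0$. It suffices to prove (7) with $\Delta$ in place of $\nu(y)$, that is,

$$Q'(\Delta-\lambda\tau)\ge-(RT+H+a_L).\tag{10}$$

This is clear if $\Delta\ge\lambda\tau$. Otherwise, $r_j^v\le\lambda Q_j$ for all $j\in L$.

Fix $\epsilon>0$. Choose a regular $s'\le s$ at which $N(u)-\lambda u$ is within $\epsilon$ of its supremum over regular $u\le s$. We claim that, for $j\in L$,

$$D_j(s',t)\le a_j+r_j^v(t-s')+(1+\epsilon)Q_j+\delta_j.$$

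This is immediate if queue $j$ is empty at $s'$. Otherwise, let $u_j$ be the start of its current backlogged period. For regular $u\in(u_j,s')$,

$$D_j(u,s')\ge Q_j\big(N(s')-N(u)-1\big)-\delta_j\ge r_j^v(s'-u)-(1+\epsilon)Q_j-\delta_j.$$

Let $u\downarrow u_j$ and subtract this from $D_j(u_j,t)\le a_j+r_j^v(t-u_j)$. The claim follows.

For $j\notin L$, we have $D_j(s',t)\le Q_j(N(t)-N(s')+1)+\delta_j$. The sum over all classes is at least $R(t-s'-T)$. Therefore

$$Q'\big[N(t)-\lambda t-(N(s')-\lambda s')\big]\ge-(RT+H+a_L)-\epsilon\sum_jQ_j.$$

Since $N(s')-\lambda s'\ge N(s)-\lambda s-\epsilon$, letting $\epsilon\to0$ gives (10). ∎

### B. Proof of Theorem 2

We use three lemmas. The first is a finite-horizon version of the correctness of PLP [4], [1, Theorem 1].

**Lemma 1.** *On any trajectory, the smallest state $x$ that holds up to a finite time $\theta$ belongs to $\tilde{\mathcal P}$.*

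*Proof.* This state is finite, since its delays are at most $\theta$ and its bursts are at most the traffic emitted by time $\theta$. By Theorem 1, the curves $\beta=\tilde\beta[x]$ are strict service curves on $[0,\theta]$.

*Delays.* Consider a packet of a backlogged period that starts at $s_0$. Suppose that it arrives at $s_0+s$ and has not left before $s_0+\tau\le\theta$, where $\tau\ge s$. By FIFO, the bits that leave in $(s_0,s_0+\tau)$ arrived in $[s_0,s_0+s]$. Thus $\beta_c^v(\tau)\le\alpha_c^v[x](s)$, and $\tau-s$ is at most (3).

*Bursts.* Fix a backlog program and $0\le s\le t\le\theta$. Set $\mathbf t_{v_0,0}=s$. Going upstream from the root, we construct the times $\mathbf t_{v,k}$ together with prefixes $\Pi_{v,0}\supseteq\dots\supseteq\Pi_{v,h(v)}$ of the FIFO order at $v$. Packets in $\Pi_{v,k}$ will arrive at or before $\mathbf t_{v,k}$, and all others at or after it.

For $k<h(v)$, let $\Pi_{v,k}$ be the shortest prefix that contains:

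- the packets that leave $v$ before $\mathbf t_{v^+,k}$;
- the packets of edge $(v,v^+)$ that belong to $\Pi_{v^+,k}$ (there are none at the root).

Since links preserve order, $\Pi_{v,k}$ and $\Pi_{v^+,k}$ contain the same packets of that edge. Packets in $\Pi_{v,k}$ leave $v$ at or before $\mathbf t_{v^+,k}$, and all others at or after it.

Let $\mathbf t_{v,k}$ be the smaller of $\mathbf t_{v^+,k}$ and the arrival time of the first packet outside $\Pi_{v,k}$, if there is one. That packet does not leave before $\mathbf t_{v^+,k}$, so $\mathbf t_{v^+,k}-\mathbf t_{v,k}\le d_c^v$. The prefixes and the times are non-increasing in $k$.

It remains to define the last index. Let $k=h(v^+)$.

- If $\mathbf t_{v,k}=\mathbf t_{v^+,k}$, repeat the same time and prefix at index $k+1$.
- Otherwise, let $\mathbf t_{v,k+1}$ be the start of the backlogged period of the first packet outside $\Pi_{v,k}$. Let $\Pi_{v,k+1}$ consist of the packets of earlier periods.

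In the second case, the queue is backlogged on $(\mathbf t_{v,k+1},\mathbf t_{v^+,k})$, and the packets that leave in this interval belong to $\Pi_{v,k}\setminus\Pi_{v,k+1}$.

Let $\mathbf F_{g,k}$ be the number of bits of $g$ in $\Pi_{v,k}$. This number is the same for all nodes $v$ of $g$ in the tree with $h(v)\ge k$. The construction gives (P1) and (P4). Packets in $\Pi_{v,k}\setminus\Pi_{v,k'}$ arrive in $[\mathbf t_{v,k'},\mathbf t_{v,k}]$, which gives (P2) and (P3).

Finally, let $\mathbf G_g$ be the number of bits of $g$ that reach $v_g$ in $[0,t]$, minus $r_g(t-s)$. The burstiness bound $z_g$ on $[\mathbf t_{v_g,k},t]$ gives (P5). The objective is at least the number of bits of $S$ that leave the root in $[s,t]$, minus $(t-s)\sum_{g\in S}r_g$. Taking the supremum over $s$ and $t$ gives $x_i\le\tilde\Phi_i(x)$. ∎

**Lemma 2.** *Let $\Psi:[0,\infty]^k\to[0,\infty]^k$ be isotone, and concave on finite vectors. Let $\underline p$ be finite, with $\Psi(\underline p)>\underline p$ in every component. If $p$ is finite, $p\le\Psi(p)$, $\Psi(q)\le q$ and $q\ge\underline p$, then $p\le q$.*

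*Proof.* Let $\lambda$ be the largest number in $[0,1]$ such that $p_\lambda=\lambda p+(1-\lambda)\underline p\le q$. If $\lambda<1$, then

$$q\ge\Psi(q)\ge\Psi(p_\lambda)\ge\lambda\Psi(p)+(1-\lambda)\Psi(\underline p)>p_\lambda$$

in every component. This contradicts the choice of $\lambda$. ∎

**Lemma 3.** *Let $p\in\bar{\mathcal P}$ and $d=d(p)$. Then $z(p)\le\hat z(d)$ and $b(p)\le\hat b(d)$. Moreover, $b_c^v(p)$ is at most (5) evaluated with $d$ and $\bar\beta[p]$.*

*Proof.* By (P1) and by (P5) with $k=0$, we have $\mathbf G_g-\mathbf F_{g,0}\le z_g+r_g\sum_wd_c^w$, where $w$ runs from $v_g$ to the root. Induction along the segments of each flow gives the first two claims.

For the last claim, let $v$ be the root and put $\tau=\mathbf t_{v_0,0}-\mathbf t_{v,1}$. Using $k=1$ in the same way gives $\sum_{g\in S}(\mathbf G_g-\mathbf F_{g,1})\le\hat a_c^v(d)+r_c^v\tau$. Subtract (P4) at the root. ∎

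We now prove the four items.

*1) Validity.* Since $\tilde\Phi\le\bar\Phi$, we have $\tilde{\mathcal P}\subseteq\bar{\mathcal P}$ and $\tilde x\le\bar x$. By Lemma 1, $\tilde x$ holds up to every time on every trajectory. The claim on the curves follows from Theorem 1.

*2) Least fixed point.* By isotonicity, $\mathcal P$ is closed under componentwise maximum, and $x^\circ\le\Phi(x^\circ)$. Choose an increasing sequence $p_k\in\mathcal P$ that tends to $x^\circ$.

For every large constant $K$, the state $\min(\Phi(p_k),K)$ is at least $p_k$, so it belongs to $\mathcal P$. Hence $\Phi(p_k)\le x^\circ$. If $\xi$ is feasible in (8) at $x^\circ$ and $0<\lambda<1$, then $\lambda\xi$ is feasible at $p_k$ for large $k$. Thus $\Phi(x^\circ)=\lim_k\Phi(p_k)\le x^\circ$.

Define the state $\underline x$ by $d=0$, $b=0$, and $z_g=\sigma_f/k$ when $g$ is the $k$-th segment of $f$. The point $(\tau,s)=(T^v,0)$ shows that (3) is positive. Taking $\mathbf G_g=z_g$, with all $\mathbf t$ and $\mathbf F$ zero, shows that a backlog program has value at least $\sum_{g\in S}z_g$. Hence

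$$\Phi(\underline x)>\underline x\quad\text{in every component}.\tag{11}$$

If $\Phi(q)\le q$, the same point shows that $z(q)$ is non-decreasing along the segments of a flow. So $q\ge\underline x$, and Lemma 2 gives $p\le q$ for all $p\in\mathcal P$. Thus $x^\circ\le q$. A finite fixed point also belongs to $\mathcal P$, so it equals $x^\circ$.

*3) Complexity.* A state has $O(|\mathcal F||\mathcal V|)$ components. A backlog program has at most $|\mathcal F||\mathcal V|$ segments, each with $O(|\mathcal V|^2)$ constraints. It also has $O(|\mathcal V|^3)$ time and shaping constraints and $O(n|\mathcal V|)$ service constraints, where $n\le|\mathcal F|$. The programs for (3) are smaller. This gives the stated size.

The set $\mathcal P$ is closed, as the projection of a polyhedron, and it is closed under maximum. If it is bounded, it has a greatest element, which is the unique maximizer of the sum. Otherwise, we solve one linear program per component.

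*4) Dominance.* Fix $p\in\bar{\mathcal P}$. We prove the invariant

$$x^t\ge p,\qquad\beta^t\le\bar\beta[p].\tag{12}$$

Consider first TFA-DRR. The degraded-mode curves are at most $\bar\beta[p]$. Suppose that the current curves are at most $\bar\beta[p]$. Lemma 3 then gives $d(p)\le\Theta(d(p))$. The map $\Theta$ is isotone and concave, and $\Theta(0)>0$. By Lemma 2, the delays returned by TFA are at least $d(p)$.

By Lemma 3, the bursts (5) are then at least $b_c^v(p)$, so the updated curves are again at most $\bar\beta[p]$. A last application of Lemma 3 shows that the output of TFA-DRR satisfies (12).

Now let a worker read a memory that satisfies (12).

- A new curve is at most $\bar\beta[p]$.
- A new component of $d$ or $b$ is at least $\bar\Phi_i(p)\ge p_i$.
- The part of $z(p)$ that belongs to a class is feasible for its FP-PLP. The feasible set is closed under maximum, so the result is at least this vector.

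Writes therefore preserve (12). Letting $p$ increase to $\bar x$ in (12), and using (1), gives $x^t\ge\bar x$ and $\beta^t\le\bar\beta[\bar x]$. Also $\tilde\beta[\tilde x]\ge\bar\beta[\tilde x]\ge\bar\beta[\bar x]$. Finally, smaller states and larger curves only shrink the feasible sets of the post-process. ∎

### C. Proof of Theorem 3

By (12), we have $x^t\ge\bar x$ and $\beta^t\le\bar\beta[\bar x]$ at all times, so $\bar x$ is finite. By (11), $\bar x\ge\bar\Phi(\underline x)>\underline x$. Put

$$\rho=\max_i\frac{\bar x_i-\bar\Phi_i(\underline x)}{\bar x_i-\underline x_i}<1,\qquad q_K=\bar x+K(\bar x-\underline x)\quad(K\ge0).$$

Since $\bar x=(q_K+K\underline x)/(1+K)$, concavity gives

$$\bar\Phi(q_K)\le\bar x+K\big(\bar x-\bar\Phi(\underline x)\big)\le q_{\rho K}.$$

Suppose that the stored state is at most $q_K$. After one sweep, the stored curves are at least $\bar\beta[q_K]$. In the next sweep, each component of $d$ and $b$ is therefore reduced to at most $\bar\Phi_i(q_K)$.

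For FP-PLP, let $\Psi$ be the map from $z$ to the values of its backlog programs, for one class, with delays $d(q_K)$ and curves $\bar\beta[q_K]$. Every vector $z'$ that is feasible for FP-PLP in the second sweep satisfies $z'\le\Psi(z')$. We also have $\Psi(z(q_K))\le z(q_K)$. Lemma 2, with base point $z(\underline x)$, gives $z'\le z(q_K)$, and hence $z'\le\Psi(z(q_K))$.

After two sweeps, the state is thus at most $\bar\Phi(q_K)\le q_{\rho K}$. Choose $C$ such that $x^{t_0}\le q_C$. Induction gives the rate, since $q_K\le(1+K)\bar x$. The curves converge because they are eventually between $\bar\beta[q_K]$ and $\bar\beta[\bar x]$ for every $K>0$. ∎

### D. Proof of Theorems 4 and 5

The lower bounds on PLP-DRR follow from one feasible point.

**Lemma 4.** *Let the graph of class $c$ be an uncut line, and let all its flows cross node $w$. Suppose that its curves vanish at 0, and that $\beta_c^w(\theta)\le\mu r_c^w\theta$ for some $\theta>0$ and $0<\mu<1$. Then (3) at $w$ is at least $(1-\mu)\theta$.*

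*If also $d_c^w\ge(1-\mu)\theta$, then for any root at or after $w$, the delay programs have value at least $(1-\mu)\theta$, and the backlog programs have value at least $(1-\mu)\theta\sum_{g\in S}r_g$.*

*Proof.* We have $\alpha_c^w(s)\ge r_c^ws$, so $(\tau,s)=(\theta,\mu\theta)$ is feasible in (3).

For the programs, put $e_k=\mu\theta$ for $k<h(w)$ and $e_k=0$ otherwise. Set $\mathbf F_{g,k}=r_ge_k$ and $\mathbf G_g=r_g\theta$. Set $\mathbf t_{v,k}=e_k$ at $w$ and upstream of it. Set $\mathbf t_{v,k}=\theta$ downstream of $w$, including at $v_0$.

Constraints (P2) and (P5) hold even with zero bursts, and (P3) holds because $r_c^v<R^v$. The only non-zero delay in (P1) is $(1-\mu)\theta$, at $w$. Constraint (P4) is the hypothesis at $w$, and reads $0\ge\beta_c^v(0)$ elsewhere. The objectives have the stated values. ∎

*Proof of Theorem 4.*

*Quanta for item 1.* Write $v\Rightarrow w$ if some flow crosses $v$ before $w$. Take a shortest cycle $v_1\Rightarrow\dots\Rightarrow v_k\Rightarrow v_1$, so that $k\ge2$. Let $f_i$ be a flow that crosses $v_i$ before $v_{i+1}$, with indices modulo $k$.

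Flow $f_i$ crosses no other node of the cycle. Indeed, for $k\ge3$, three such nodes on one path would give a chord, and hence a shorter cycle. The flows $f_i$ are therefore distinct.

Set $Q_f^v=\Lambda\hat r_f$, except that $Q_{f_{i-1}}^{v_i}=K\Lambda\hat r_{f_{i-1}}$ for each $i$. Here $\Lambda$ is large enough for the quanta to exceed the packet sizes, and $K=\max_iR^{v_i}/(\varepsilon\hat r_{f_{i-1}})\ge1$.

*PLP-DRR is infinite.* In item 1, call $f_i$ *starved* at $v_i$, with *blocker* $f_{i-1}$. In item 2, call class $c$ starved at $v_c$, with all other classes as blockers. In both cases, each blocker is itself starved at an earlier node of its path.

Suppose that class $c$ is starved at $w$, and that its blockers have infinite output bursts there. In (1), only the sets $J$ that contain all blockers contribute.

- In item 1, the curve is at most $\tau R^{v_i}Q_{f_i}^{v_i}/Q_{f_{i-1}}^{v_i}\le\varepsilon\hat r_{f_i}\tau$.
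- In item 2, it is at most $R\tau/n$.

Under the stated conditions on $U$, there is thus a $\mu<1$ such that

$$\beta_c^w(\tau)\le\mu r_c^w\tau\quad\text{for all }\tau\text{ and all starved pairs }(c,w).\tag{13}$$

The degraded-mode curves satisfy (13). As long as (13) holds, Lemma 4 with $\theta\to\infty$ shows that every computed value of $d_c^w$ is infinite. Every output burst computed for a blocker is then infinite too, whether by (4), by (5) or by a backlog program. The next curves therefore satisfy (13) again.

By induction, (13) and $d_c^w=\infty$ persist through both phases and in the limit. The non-convex curve of the post-process is bounded, so Lemma 4 still applies for large $\theta$. The end-to-end bounds of the starved classes are infinite.

*LP-DRR is finite.* Let $p\in\bar{\mathcal P}$. Below, $O(1)$ denotes constants that do not depend on $p$. It suffices to show that

$$\bar\beta_c^v[p](\tau)\ge r_c^v\tau-O(1)\quad\text{for all }c,v.\tag{14}$$

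Indeed, (3) and Lemma 3 then bound all components of $p$, by induction along each line. By (P1), an end-to-end bound is at most the sum of the per-node delays.

In item 1, put $Y_i=b_{f_{i-1}}^{v_i}(p)$. Taking $\bar J=\emptyset$ in (1) gives (14) at nodes outside the cycle, and for $f_{i-1}$ at $v_i$. For any other flow $f$ at $v_i$, take $\bar J=\{f_{i-1}\}$ and write $R=R^{v_i}$. Then

$$\frac{Q_f}{Q_f+Q_J}\ge\frac{\hat r_f}{R-\hat r_{f_{i-1}}}\ge\frac{r_f}{R-r_{f_{i-1}}},\qquad\frac{r_f}{R-r_{f_{i-1}}}\le U.$$

Hence $\bar\beta_f^{v_i}[p](\tau)\ge r_f\tau-UY_i-O(1)$.

Consider the backlog program of $f_i$ rooted at $v_{i+1}$, and let $h$ be the depth of its first node $v'$. The only node at which (14) has not been established for $f_i$ is $v_i$. Summing (P4) along the path, the terms telescope:

$$\mathbf F_{f_i,0}-\mathbf F_{f_i,h}\ge r_{f_i}(\mathbf t_{v_0,0}-\mathbf t_{v',h})-UY_i-O(1).$$

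With (P5) at index $h$, this gives $Y_{i+1}\le UY_i+O(1)$. Since the $Y_i$ are finite and $U<1$, they are $O(1)$, and (14) follows.

In item 2, put $r=U\eta R$ and $Y=\max\{b_c^v(p):v\ne v_c\}$. For $v\ne v_c$, the choice $\bar J=\emptyset$ gives rate $R/n\ge r$, hence (14). At $v_c$, the choice $J=\emptyset$ gives rate $R-(n-1)r\ge r_c^{v_c}$, and

$$d_c^{v_c}(p)\le\frac{(n-1)Y}{R-(n-1)r}+O(1).$$

Consider the backlog program of class $c$ rooted at $v\ne v_c$, and let $h=h(v_c)$. Sum (P4) over the nodes after $v_c$, which carry only the transit flow of this class. Then use (P1) at $v_c$ and (P5), both at index $h-1$. This gives $b_c^v(p)\le r\,d_c^{v_c}(p)+O(1)$, and so

$$Y\le\frac{(n-1)r}{R-(n-1)r}\,Y+O(1).$$

The coefficient is less than 1 because $(n-1)r<R/2$. Thus $Y=O(1)$, and (14) holds at $v_c$ too. ∎

*Proof of Theorem 5.* Take $R=1$, a small $\eta>0$, and one flow per class, with $r_j=(1-\eta)\eta^{j-1}$. Let $l$ be the largest packet size, and set $Q_j=K^{n-j}l$ with $K\ge1/(\eta r_n)$. Let $\sigma_1=\sigma$ be large, and fix the other bursts.

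For class $j$, the set $\bar J=\{1,\dots,j-1\}$ gives a rate of at least $\eta^{j-1}(1-1/K)\ge r_j$. By induction on $j$, using (3), (P4) and (P5), PLP-DRR obtains finite bounds for all classes. By Theorem 3, its limit is the fixed point $\bar x$.

Put $B_j=\sum_{i\le j}b_i^v(\bar x)$, and $\theta_j=B_{j-1}/\eta^{j-1}$ for $j\ge2$. Evaluate (1) for class $j$ at $\theta_j$.

- If $\bar J\supseteq\{1,\dots,j-1\}$, then $X_J\le0$.
- Otherwise, $J$ contains a class $i<j$, and both terms are at most $\theta_j/K\le\eta r_j\theta_j$.

Lemma 4 with $\mu=\eta$ gives $d_j^v(\bar x)\ge(1-\eta)\theta_j$ and $b_j^v(\bar x)\ge(1-\eta)^2B_{j-1}$. Also $B_1\ge\sigma$.

For large $\sigma$ we have $Q_n\le\eta r_n\theta_n$, so the lemma also applies to the post-process with its non-convex curve. The PLP-DRR delay bound for class $n$ is therefore at least

$$(1-\eta)\big(1+(1-\eta)^2\big)^{n-2}\,\sigma/\eta^{n-1}.$$

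In (7), bound each minimum by its second argument, and use $Q_n\nu(y)\le y+Q_n+\delta_n$. This gives $\tilde\beta_n[\tilde x](\tau)\ge\eta^{n-1}\tau-\sigma-C$, where $C$ does not depend on $\sigma$. Since $r_n\le\eta^{n-1}$, the LP-DRR bound is at most $(\sigma+C+\sigma_n)/\eta^{n-1}$. Choose $\eta$ small and then $\sigma$ large. ∎

## VIII. Numerical Illustration

The table evaluates item 2 of Theorem 4 for $\eta=0.01$. Its entries follow from the theorem and hold for all bursts and latencies. We have not run experiments on the industrial network of [1].

| Number of classes | PLP-DRR is infinite for | LP-DRR is finite for |
|---|---|---|
| 2 | $U\ge50.6\%$ | all $U<100\%$ |
| 4 | $U\ge25.8\%$ | all $U<100\%$ |
| 8 | $U\ge13.5\%$ | all $U<100\%$ |

## IX. Conclusion

The initial and refinement phases of PLP-DRR can be replaced by one linear program of polynomial size. Its bounds are valid, are never larger, and can be finite where the iteration remains infinite. When the iteration has a finite limit, that limit solves the restricted program and is approached geometrically fast.

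The bounds still depend on the chosen cuts, and an infinite bound does not prove that a network is unstable. The running time of (9) on industrial networks remains to be measured.

## References

[1] S. M. Tabatabaee, A. Bouillard, and J.-Y. Le Boudec, "Worst-case delay analysis of time-sensitive networks with deficit round-robin," arXiv:2208.11400, 2022.

[2] M. Shreedhar and G. Varghese, "Efficient fair queuing using deficit round-robin," *IEEE/ACM Trans. Netw.*, 1996.

[3] S. M. Tabatabaee and J.-Y. Le Boudec, "Deficit round-robin: A second network calculus analysis," *IEEE/ACM Trans. Netw.*, 2022.

[4] A. Bouillard, "Trade-off between accuracy and tractability of network calculus in FIFO networks," *Performance Evaluation*, 2022; arXiv:2010.09263.

[5] S. Plassart and J.-Y. Le Boudec, "Equivalent versions of total flow analysis," preprint, 2021.

[6] R. L. Cruz, "A calculus for network delay, Part II: Network analysis," *IEEE Trans. Inf. Theory*, 1991.

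[7] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks," *IEEE/ACM Trans. Netw.*, 1993 (single-node case) and 1994 (multiple node case).

[8] A. Burchard and J. Liebeherr, "A general per-flow service curve for GPS," arXiv:1804.08034, 2018.

[9] A. Bouillard, "Individual service curves for bandwidth-sharing policies using network calculus," *IEEE Networking Letters*, 2021.

[10] V.-C. Constantin, P. Nikolaus, and J. Schmitt, "Improving performance bounds for weighted round-robin schedulers under constrained cross-traffic," *IFIP Networking*, 2022; with erratum, arXiv:2202.08381.

[11] F. Németh, P. Barta, R. Szabó, and J. Bíró, "Network internal traffic characterization and end-to-end delay bound calculus for generalized processor sharing scheduling discipline," *Computer Networks*, vol. 48, no. 6, 2005.

[12] M. A. Krasnosel'skii, *Positive Solutions of Operator Equations*. Noordhoff, 1964.

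[13] L. Tassiulas and L. Georgiadis, "Any work-conserving policy stabilizes the ring with spatial re-use," *IEEE/ACM Trans. Netw.*, 1996.

[14] M. Andrews, "Instability of FIFO in the permanent sessions model at arbitrarily small network loads," *ACM Trans. Algorithms*, 2009.

[15] M. Ajmone Marsan, M. Franceschinis, E. Leonardi, F. Neri, and A. Tarello, "Underload instabilities in packet networks with flow schedulers," *IEEE/ACM Trans. Netw.*, vol. 12, no. 6, 2004.
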